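\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{An Efficient, Almost Exactly Gaussian Estimator of Log-linear Density Ratios in Nearly Linear Dimension, with Application to Out-of-distribution Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

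\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the density ratio estimate on which out-of-distribution robust optimization depends. We take the log density ratio to be linear in $d$ known features, so that estimating it from $T$ covariates is a well-specified logistic regression. The coefficient vector has bounded norm, and the features have non-degenerate second moments and bounded fourth moments. Their distribution is otherwise arbitrary and unknown. We construct a randomized estimator whose entire $d$-dimensional error is centered Gaussian up to total variation $\varepsilon$, with a known covariance within a factor $1+\delta$ of the Cram\'er--Rao bound, as soon as $T\ge d\cdot\mathrm{poly}(\log(T/\varepsilon)/\delta)$. The classical normal theory of maximum likelihood requires $T\gg d^2$. The estimator passes each label through a chain of stochastic gradient iterates whose stationary law is exactly a product of Gaussians centered at the unknown parameter. For sub-Gaussian features and a continuous score, the resulting weights calibrate an uncertainty set on $N$ samples with marginal coverage error $O(T^{-1/2}+N^{-1/2}+\varepsilon)$, without a model for the costs. The existing total variation guarantee contains a term of order $\sqrt{d/T}$.
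\end{abstract}

\section{Introduction}

Contextual robust optimization uses covariates to build an uncertainty set for the cost vector of a linear program, and then optimizes against that set. Cai, Jiang and Li \cite{cai} extend this approach to a test distribution $\cQ$ that differs from the training distribution $\cP$. They estimate the density ratio by training a classifier to separate the two samples, and calibrate the set on reweighted training data. Their guarantee pays for the estimate through the distance $\TV(\cQ,\hat\cQ)$ between the true and the fitted test distributions. With $d$ features and $T$ samples, this distance is of order $\sqrt{d/T}$, although calibration concerns a single probability.

To do better, one needs the distribution of the estimation error as well as its size. For fixed $d$, the error of logistic regression is approximately centered Gaussian, with the inverse Fisher information as covariance. This description breaks down around $d=\sqrt T$, where a bias of order $d/T$ overtakes the standard error. In this paper, we show that a different estimator obeys the classical description, in total variation, nearly up to $d=T$. Our contributions are as follows.

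First, we give a recursion for well-specified logistic regression that has an exactly Gaussian stationary law, centered at the unknown parameter, for every design (Proposition \ref{prop:stat}).

Second, we prove that the recursion reaches this law while losing an arbitrarily small fraction of the Fisher information. Under a bounded coefficient norm and second- and fourth-moment conditions, it yields an estimator that is efficient and jointly Gaussian in total variation for $d\le T/\mathrm{polylog}(T)$ (Theorem \ref{thm:main}). This is the main result, and it applies to logistic regression outside distribution shift as well.

Third, for log-linear shifts with sub-Gaussian features and a continuous score, we replace $\TV(\cQ,\hat\cQ)$ in the marginal coverage guarantee by a dimension-free term (Theorem \ref{thm:cover}). An analytical example shows that ordinary plug-in weights can incur an error of order $d/T$.

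\textbf{Related Literature.} Weighted conformal calibration is due to \cite{tibshirani}. Bounds in terms of the $L^1$ or total variation error of the weights appear in \cite{lei,cai,choi}, and \cite{pournaderi} studies limit laws with estimated weights. Doubly robust calibration \cite{yang} gains accuracy from a second model for the outcome, which we do not assume. Logistic regression as a density ratio estimator is treated in \cite{qin,bickel}.

For Gaussian approximation in growing dimension, there are several streams. (i) Maximum likelihood: the normal approximations of \cite{portnoy,he} require $d^2\ll T$, up to logarithms. For Gaussian covariates and $d$ proportional to $T$, \cite{sur,zhao} identify the bias and the inflated variance. (ii) Bias reduction: the jackknife gives normal limits for scalar functionals up to about $d=T^{2/3}$ \cite{lin}, and higher-order corrections reach $d=T^{a}$ for any fixed $a<1$ in sufficiently smooth problems \cite{koltchinskii}. These are the closest results in range, but they concern scalar functionals and not the joint law. (iii) Reductions to Gaussian experiments: these are known for smooth nonparametric generalized linear models \cite{grama}, for multinomials \cite{carter}, and through entrywise transformations \cite{brennan}. We know of no earlier estimator for general logistic designs that is jointly Gaussian and efficient in the range of Theorem \ref{thm:main}.

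The construction borrows several ideas. An auxiliary variable that exchanges a conserved quantity with a system is Creutz's demon \cite{creutz}. The correction for Gaussian noise in an exponent is the penalty method of \cite{ceperley}. The product form of our chain is an analogue of Burke's theorem for queues in series \cite{burke}. Discrete walks that preserve a Gaussian are used for vector balancing in \cite{liu}, where the center is known. Proving convergence through entropy and a log-Sobolev inequality is standard in sampling \cite{vempala}.

\section{Problem Setup}

\subsection{Robust Contextual LP}

A decision maker observes covariates $z$, but not the cost vector $c\in\R^n$, and solves
\[
\min_x\max_{c\in\mathcal U(z)}\ c^\top x\qquad\text{s.t.}\quad Ax=b,\ x\ge0 .
\]
The optimal value bounds the realized cost whenever $c\in\mathcal U(z)$. The aim is to make the probability of this event under $\cQ$ close to a level $\alpha\in(0,1)$.

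We consider sets $\mathcal U(z)=\{c:s(c,z)\le\eta\}$ for a fixed real-valued score $s$. The boxes of \cite{cai} correspond to $s(c,z)=\max_k|c_k-\hat f(z)_k|/\hat h(z)_k$, with $\hat f$ and $\hat h>0$ fitted on separate data. Given weights $\hat w$ and $N$ i.i.d.\ calibration samples from $\cP$, their algorithm takes
\begin{equation}\label{eq:cal}
\hat\eta=\min\Big\{\eta:\ \sum_{i=1}^N\hat w(z_i)\big(\one\{s(c_i,z_i)\le\eta\}-\alpha\big)\ge0\Big\}.
\end{equation}
We write $\hat\cQ$ for the distribution proportional to $\hat w\,\mathrm d\cP$.

\subsection{Distribution Shift}

We consider covariate shift with a log-linear density ratio,
\begin{equation}\label{eq:model}
\frac{\mathrm d\cQ}{\mathrm d\cP}(c,z)=w(z)=\exp\big(\theta^\top\psi(z)\big).
\end{equation}
The feature map $\psi$, with values in $\R^d$, is known and may include an intercept. Both $\theta$ and $\cP$ are unknown, and no costs are observed under $\cQ$.

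Toss fair coins $l_1,\dots,l_T$. Let $z_t$ be a fresh test covariate if $l_t=1$ and a fresh training covariate if $l_t=0$, and put $\psi_t=\psi(z_t)$. The pairs $(\psi_t,l_t)$ are i.i.d., and
\begin{equation}\label{eq:logit}
\Pp(l=1\mid\psi)=\sigma(\theta^\top\psi),\qquad\sigma(u)=1/(1+e^{-u}).
\end{equation}
The Fisher information of one pair is $\cI=\E[\sigma'(\theta^\top\psi)\psi\psi^\top]$. Proposition \ref{prop:stat} and Theorem \ref{thm:main} use only \eqref{eq:logit}, and not the way the pairs were generated. Norms of vectors are Euclidean and norms of matrices are operator norms.

\section{Gaussian Density Ratio Estimation}

\subsection{Algorithm}

Algorithm \ref{alg} has two parts. The first spends a small fraction of the data on a rough estimate of $\theta$ and on choosing the covariance $S$. The second maintains $J$ noisy copies of the parameter. Each copy receives a label, draws a replacement from its own model, moves by the difference, and hands the replacement to the next copy. Only the first copy sees the real label.

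\begin{algorithm}[ht]
\caption{Cascade Estimator}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: data $(\psi_t,l_t)_{t\le T}$, norm bound $\kappa$, tolerance $\delta$, number of copies $J$
\State Set $\tau=\delta/10$, $T_0=\lceil\tau T\rceil$, $T_1=T-2T_0$. Replace $\psi_t$ by $0$ whenever $\|\psi_t\|^2>dJ$
\State \textit{\%\% Pilot}
\State Let $\theta_0$ minimize the logistic loss of the first $T_0$ pairs over the ball of radius $\kappa$
\State Let $\hat\cI$ be the average of $\sigma'(\theta_0^\top\psi_t)\psi_t\psi_t^\top$ over the next $T_0$ pairs
\State Set $S=(1+4\tau)(T_1\hat\cI)^{-1}$, or $S=I$ if $\hat\cI$ is singular
\State \textit{\%\% Cascade}
\State Draw $g^1,\dots,g^J$ independently from $\cN(\theta_0,JS)$
\For{each of the remaining $T_1$ pairs $(\psi_t,l_t)$}
\State $u\gets JS\psi_t$ and $y_0\gets l_t$
\For{$j=1,\dots,J$}
\State $v\gets g^j+y_{j-1}u$
\State Draw $y_j\sim\mathrm{Bernoulli}\big(\sigma(\psi_t^\top v-\psi_t^\top u/2)\big)$
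\State $g^j\gets v-y_ju$
\EndFor
\EndFor
\State \textbf{Output}: $\hat\theta=\frac1J\sum_{j=1}^Jg^j$ and $S$
\end{algorithmic}
\end{algorithm}

We call one iteration of the outer loop a \emph{round}. The pilot solves a convex program. The cascade makes one pass over the data and takes $O(T(d^2+Jd))$ arithmetic operations.

\subsection{Algorithm Analysis}

The update does not involve $\theta$, yet it preserves a Gaussian centered at $\theta$.

\begin{proposition}\label{prop:stat}
Fix any $\theta,\psi\in\R^d$ and any positive definite $S$. Suppose the copies are i.i.d.\ $\cN(\theta,JS)$ before a round with feature $\psi$, and the label is an independent $\mathrm{Bernoulli}(\sigma(\theta^\top\psi))$ variable. Then the copies are i.i.d.\ $\cN(\theta,JS)$ after the round.
\end{proposition}

In this stationary state, $\hat\theta$ is exactly $\cN(\theta,S)$. To bound the time needed to approach it, we make the following assumption.

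\begin{assumption}\label{as:mom}
For some $\kappa\ge1$, we have $\|\theta\|\le\kappa$, and every unit vector $v$ satisfies
\[
\E(v^\top\psi)^2\ge1/\kappa,\qquad\E(v^\top\psi)^4\le\kappa^2 .
\]
\end{assumption}

The features may be discrete, skewed, dependent or heavy-tailed. The Gaussian mean shift of \cite{cai} satisfies the assumption with $\psi(z)=(1,z)$ and a $\kappa$ that depends only on the length of the shift.

\begin{theorem}\label{thm:main}
Let the pairs be i.i.d.\ and satisfy \eqref{eq:logit} and Assumption \ref{as:mom}. There is a constant $C_\kappa$, depending only on $\kappa$, such that the following holds. Let $\delta,\varepsilon\in(0,1/2]$, and suppose that
\begin{equation}\label{eq:size}
J\ge C_\kappa\,\delta^{-2}\log(T/\varepsilon),\qquad T\ge d\,J^{27}.
\end{equation}
Let $\mathcal H$ consist of all the features and the pilot labels, so that $S$ is a function of $\mathcal H$. Then the output of Algorithm \ref{alg} satisfies
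\begin{equation}\label{eq:tv}
\E\Big[\TV\big(\mathrm{Law}(\hat\theta\mid\mathcal H),\ \cN(\theta,S)\big)\Big]\le\varepsilon,
\end{equation}
and, with probability at least $1-\varepsilon$,
\begin{equation}\label{eq:eff}
(T\cI)^{-1}\preceq S\preceq(1+\delta)(T\cI)^{-1}.
\end{equation}
\end{theorem}

In particular, $S^{-1/2}(\hat\theta-\theta)$ is within total variation $\varepsilon$ of $\cN(0,I_d)$. Every procedure designed for a Gaussian mean with known covariance therefore keeps its error probabilities, up to $\varepsilon$. Examples are a $\chi^2_d$ ellipsoid used as an ambiguity set for the shift, and simultaneous tests of which coefficients are nonzero. Taking $\delta=1/\log T$ and $\varepsilon=T^{-10}$ gives asymptotic efficiency for $d\le T/\mathrm{polylog}(T)$.

The covariance in \eqref{eq:eff} is the Cram\'er--Rao bound up to the factor $1+\delta$. The sample size is optimal up to the power of $J$, because given the features, $\theta$ is not identified when $T<d$.

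We outline the proof. A single copy needs about $\log(T/\varepsilon)$ relaxation times to forget its start, and so would waste most of the data. In the cascade, the discrepancy moves down the chain and leaves through the last copy. Let $D_j$ be the relative entropy of the first $j$ copies with respect to their stationary law. We show that, in expectation, a round replaces $D_j$ by at most
\[
(1-\lambda')D_j+\lambda'D_{j-1}+\text{an exponentially small term},
\]
where $T_1\lambda'$ is slightly larger than $J$. The remaining discrepancy is then a binomial tail. The difficulty is that the copies move by discrete steps, and the error of a second-order expansion would add up to about $d^2/T$. We avoid this by proving that the density of the copies stays analytic on a scale much longer than a step. Finite differences then match derivatives up to a small \emph{relative} error and an exponentially small remainder.

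\subsection{Coverage Guarantee}

Since $S$ is known, we can remove the bias caused by exponentiating a noisy estimate. Define
\begin{equation}\label{eq:w}
\hat w(z)=\exp\Big(\hat\theta^\top\psi(z)-\tfrac12\psi(z)^\top S\,\psi(z)\Big).
\end{equation}
If $\hat\theta\sim\cN(\theta,S)$, then $\E\hat w(z)=w(z)$ for every $z$.

\begin{assumption}\label{as:sg}
Every unit vector $v$ satisfies $\E\exp\big((v^\top\psi)^2/\kappa^2\big)\le2$ under $(\cP+\cQ)/2$.
\end{assumption}

\begin{theorem}\label{thm:cover}
Assume \eqref{eq:model}, Assumptions \ref{as:mom} and \ref{as:sg}, and \eqref{eq:size}, and use the weights \eqref{eq:w}. There is a constant $C$, depending only on $\kappa$, such that the following statements hold.
\begin{enumerate}
\item[(a)] Let $\mathcal E$ be a fixed finite family of events concerning $(c,z)$, and let $2\le q\le T/C$. With probability at least $1-2\varepsilon-(|\mathcal E|+1)e^{-q}$,
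\[
\max_{E\in\mathcal E}|\hat\cQ(E)-\cQ(E)|\le C\sqrt{q/T}.
\]
\item[(b)] Suppose the score has a continuous distribution under $\cQ$, and the calibration sample is independent of $(\hat\theta,S)$. Then the threshold \eqref{eq:cal} satisfies
\[
\E\,\big|\cQ\big(s(c,z)\le\hat\eta\big)-\alpha\big|\le C\big(T^{-1/2}+N^{-1/2}\big)+2\varepsilon .
\]
\end{enumerate}
\end{theorem}

Neither bound contains $d$, and neither uses a model for $c\mid z$. Part (a) applies, for example, to the events $\{c^\top x(z)\le v(z)\}$ for a finite collection of policies $x$ and cost bounds $v$. The price of the unknown shift then depends on the logarithm of the number of candidates, in place of the number of features.

\section{Values of a Gaussian Error}

In this section, we use an analytical example to show why a small estimation error is not enough. Let the covariates be $(\omega,\tilde z)$, where $\omega$ is uniform on $\{1,2\}$ and $\tilde z\mid\omega\sim\cN(0,\omega^2I_{d-1})$. Take $\psi=(1,\tilde z)$ and $\cQ=\cP$, so that $\theta=0$. Given the covariates, let the score be uniform on $[1,2]$ if $\omega=1$ and uniform on $[0,1]$ if $\omega=2$. Both assumptions hold with an absolute $\kappa$.

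Consider the plug-in weights $\exp(\tilde\theta^\top\psi)$ of any estimate $\tilde\theta$, and let $\xi$ be its slope part. Since $\E[e^{\xi^\top\tilde z}\mid\omega]=e^{\omega^2\|\xi\|^2/2}$, the fitted probability of $\{\omega=2\}$ is $m=\sigma(3\|\xi\|^2/2)$. Suppose $m<\alpha$ and the calibration sample is infinite. The threshold then solves $(1-m)(2-\hat\eta)=1-\alpha$, and the true miscoverage is
\[
\frac{2-\hat\eta}{2}=(1-\alpha)\,\frac{1+e^{3\|\xi\|^2/2}}{2}\ \ge\ (1-\alpha)\Big(1+\tfrac34\|\xi\|^2\Big).
\]
An estimate at the Cram\'er--Rao scale has $\|\xi\|^2$ of order $d/T$. Its plug-in weights therefore undercover by order $d/T$, even if the estimate is unbiased. This is much larger than $T^{-1/2}$ once $d\gg\sqrt T$. Knowing the law of the error is what allows \eqref{eq:w} to cancel the effect.

\textbf{Discussions.} The results need a correctly specified logistic model. The exponent in \eqref{eq:size} is not optimized, so the theorem describes a scaling and not a practical sample size. The coverage in Theorem \ref{thm:cover} is marginal over $z$. Label shift is covered, with features $\psi(c)$, only if test costs are observed. We leave open whether the conclusion of Theorem \ref{thm:main} is attainable whenever $d=o(T)$, and whether the fourth-moment condition can be removed.

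\appendix
\section{Proof of Theorems}

Throughout, $C$ denotes constants that depend only on $\kappa$. By taking $C_\kappa$ large in \eqref{eq:size}, we may assume that $J$, $T$ and $\tau^2J/\log(T/\varepsilon)$ exceed any such constant.

We use the matrix Chernoff bounds of \cite{tropp}. Let $M$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $L$. Then $\Pp(\|M\|\ge x)\le d\,2^{-x/L}$ for $x\ge2e\|\E M\|$. For $\gamma\in(0,1)$, the inequalities $(1-\gamma)\E M\preceq M\preceq(1+\gamma)\E M$ fail with probability at most $2d\exp(-\gamma^2\lambda_{\min}(\E M)/(3L))$.

\subsection{Proof of Proposition \ref{prop:stat}}

We multiply the copies by $(JS)^{-1/2}$, and set
\[
\vartheta=(JS)^{-1/2}\theta,\qquad a=(JS)^{1/2}\psi ,
\]
where $\psi$ is the feature used in the round. A round with a truncated feature has $a=0$ and moves nothing, so we may treat its label as a fair coin. Put
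\[
\pi_1=\sigma(\vartheta^\top a),\quad\pi_0=1-\pi_1,\qquad k_1(v)=\sigma(a^\top v-\|a\|^2/2),\quad k_0=1-k_1 .
\]
In these units, copy $i$ adds $y_{i-1}a$ to reach $v^i$, draws $y_i$ with probability $k_{y_i}(v^i)$, and subtracts $y_ia$.

Let $\nu$ be the density of $\cN(\vartheta,I)$ and let $\nu_j=\nu^{\otimes j}$. The first $j$ copies evolve without reference to the others. For $\zeta\in\mathbb C^j$, write $\zeta\otimes a=(\zeta_1a,\dots,\zeta_ja)$. For $y=(y_0,\dots,y_j)$, write $e(y)=(y_i-y_{i-1})_{i=1}^j$. For $g\in\R^{jd}$, define
\[
R_g(y)=\pi_{y_j}\prod_{i=1}^jk_{y_{i-1}}(g^i+y_ia),\qquad y\in\{0,1\}^{j+1}.
\]
Summing over $y_0,y_1,\dots,y_j$ in this order shows that $R_g$ is a probability distribution.

\begin{lemma}\label{lem:rev}
If the first $j$ copies have density $f\nu_j$ before a round with feature $a$, they have density $f_+\nu_j$ after it, where
\[
f_+(g)=\sum_yR_g(y)\,f\big(g+e(y)\otimes a\big).
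\]
\end{lemma}

\begin{proof}
The unknown parameter cancels in the ratio
\[
\frac{\pi_1\nu(v-a)}{\pi_0\nu(v)}=\exp\Big(\vartheta^\top a+(v-\vartheta)^\top a-\frac{\|a\|^2}2\Big)=\frac{k_1(v)}{k_0(v)}.
\]
Hence $\pi_y\,\nu(v-ya)\,k_{y'}(v)$ is symmetric in the two bits $y,y'$. A round that ends at $g$ with bits $y_0,\dots,y_j$ has $v^i=g^i+y_ia$ and starts at $g+e(y)\otimes a$. Its density is
\[
f\big(g+e(y)\otimes a\big)\ \pi_{y_0}\prod_{i=1}^j\nu(v^i-y_{i-1}a)\,k_{y_i}(v^i).
\]
Applying the symmetry for $i=1,\dots,j$ in turn changes the factor after $f$ into $\nu_j(g)R_g(y)$. It remains to sum over $y$.
\end{proof}

Taking $f\equiv1$ proves Proposition \ref{prop:stat}. We record two further consequences. The map $f\mapsto f_+$ is linear and preserves integrals against $\nu_j$. By Jensen's inequality, it does not increase $\int f^2\,\mathrm d\nu_j$. Moreover, with $\Ent_R[u]=\E_R[u\log u]-\E_Ru\log\E_Ru$,
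\begin{equation}\label{eq:drop}
\int f\log f\,\mathrm d\nu_j-\int f_+\log f_+\,\mathrm d\nu_j=\int\Ent_{R_g}\big[f(g+e(y)\otimes a)\big]\,\nu_j(\mathrm dg)\ \ge0 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Step 1: the pilot.} Define
\[
\lambda=(1+2\tau)J/T_1,\qquad\mu=\|(JS)^{-1/2}(\theta_0-\theta)\|,\qquad r^2=4J\mu^2+2d+16J .
\]

\begin{lemma}\label{lem:pilot}
With probability at least $1-\varepsilon/2$ over the pilot, \eqref{eq:eff} holds, $\|S\|\le C/T$, and a fresh rescaled feature $a$ satisfies, for all $v\in\R^d$,
\begin{equation}\label{eq:norm}
\|a\|^2\le J^{-15},\qquad\E[\sigma'(\vartheta^\top a)aa^\top]\succeq\lambda I,\qquad\E(v^\top a)^4\le C\lambda^2\|v\|^4,\qquad\lambda r^2\le CJ^{-11}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar\psi=\psi\one\{\|\psi\|^2\le dJ\}$ and $\bar\cI(\theta')=\E[\sigma'(\theta'^\top\bar\psi)\bar\psi\bar\psi^\top]$. Assumption \ref{as:mom} gives $\E\psi\psi^\top\preceq\kappa I$ and $\E\|\psi\|^4\le\kappa^2d^2$. Thus truncation has probability at most $\kappa^2/J^2$.

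Let $\|\theta'\|\le\kappa$ and $B^2=8\kappa^7$. The event that $\psi$ is truncated or $|\theta'^\top\psi|>B$ has probability at most $1/(4\kappa^4)$. By Cauchy--Schwarz, it contributes at most $1/(2\kappa)$ to $\E(v^\top\psi)^2$ for a unit vector $v$. Hence $\bar\cI(\theta')\succeq c_0I$, where $c_0=\sigma'(B)/(2\kappa)$. The population logistic loss of the truncated data is therefore $c_0$-strongly convex on the ball, and its gradient vanishes at $\theta$.

The loss of one pair, minus $\log2$, is a $1$-Lipschitz function of $\theta'^\top\bar\psi$ that vanishes at zero. By symmetrization, contraction and the bounded differences inequality, with probability at least $1-\varepsilon/4$ the empirical loss is uniformly within
\[
C\sqrt{dJ\log(4/\varepsilon)/T_0}\le CJ\sqrt{d/T}\le CJ^{-25/2}
\]
of its mean. On this event, $\|\theta_0-\theta\|^2\le J^{-12}$.

Given $\theta_0$, matrix Chernoff puts $\hat\cI$ between $(1\pm\tau/4)\bar\cI(\theta_0)$, except with probability $2d\exp(-\tau^3T/(CdJ))\le\varepsilon/4$. Since $|\sigma''|\le1$, Cauchy--Schwarz gives
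\[
\|\bar\cI(\theta_0)-\bar\cI(\theta)\|\le\kappa^{3/2}J^{-6},\qquad\|\cI-\bar\cI(\theta)\|\le\kappa^2/J .
\]
Both bounds are at most $c_0\tau/8$. It follows that
\[
(1-\tau)\hat\cI\preceq\bar\cI(\theta)\preceq\cI\preceq(1+\tau)\hat\cI .
\]
Together with $(1-3\tau)T\le T_1\le T$ and $\tau\le1/20$, this gives \eqref{eq:eff}. It also shows that the eigenvalues of $JS$ lie in $[\lambda/C,C\lambda]$, so that $\|S\|\le C/T$.

Now $\|a\|^2\le C\lambda dJ\le CJ^{-25}$, which gives the first claim of \eqref{eq:norm}. The second follows from $(1-\tau)(1+4\tau)\ge1+2\tau$, and the third from Assumption \ref{as:mom}. The fourth follows from $\lambda\mu^2\le CJ^{-12}$ and $\lambda(d+J)\le CJ^{-25}$.
\end{proof}

From now on, we fix a pilot with these properties. Let $a_1,a_2,\dots$ be the rescaled features of the rounds. Conditionally on them, let $D_j(t)$ be the relative entropy of the first $j$ copies after $t$ rounds with respect to $\nu_j$, and let $D_0(t)=0$. This quantity depends only on $a_1,\dots,a_t$. By \eqref{eq:drop} and \eqref{eq:norm},
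\begin{equation}\label{eq:D0}
D_j(t)\le D_j(0)\le J\mu^2/2\le r^2\le1/\lambda\le T .
\end{equation}

In Steps 2--4, we fix $j\le J$, a time $t$, and features with
\begin{equation}\label{eq:design}
\sum_{s\le t}a_sa_s^\top\preceq J^2I .
\end{equation}
We write $p=f\nu_j$ for the density of the first $j$ copies at time $t$, and $\varphi=\log f$. The gradient in the $j$-th copy is $\nabla_j$.

\paragraph{Step 2: the density is analytic.} Put $\rho=J^5$.

\begin{lemma}\label{lem:reg}
We have $\E_p\|\nabla_j\log p\|^4\le16J^4d^2$. For every $a$ with $\|a\|^2\le J^{-15}$, the function $\zeta\mapsto p(g+\zeta\otimes a)$ is holomorphic in a neighborhood of $\{\|\zeta\|_\infty\le\rho\}$, and the set
\[
\mathcal A_a=\big\{g:\ |p(g+\zeta\otimes a)|\le2p(g)\ \text{ for all }\zeta\in\mathbb C^j\text{ with }\|\zeta\|_\infty\le\rho\big\}
\]
has probability at least $1-e^{-J}$ under $p$.
\end{lemma}

\begin{proof}
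Once all bits of the first $t$ rounds are specified, every earlier position of a copy is a fixed translate of its current position. Summing over the bits shows that $p$ is a finite positive combination of functions of the form
\[
\prod_{i=1}^j\Big[e^{-\|g^i-m_i\|^2/2}\prod_{s\le t}\sigma\big(\pm(a_s^\top g^i+m_{i,s})\big)\Big],
\]
with real vectors $m_i$ and real numbers $m_{i,s}$. We derive two properties that survive such combinations.

First, $|1+\varrho e^{\mathrm i\gamma}|\ge(1+\varrho)\cos(\gamma/2)$ for $\varrho>0$. Hence $|\sigma(x+\mathrm i\gamma)|\le\sigma(x)e^{\gamma^2/4}$ for $|\gamma|\le2$. By \eqref{eq:design},
\begin{equation}\label{eq:imag}
|p(g+\mathrm iu)|\le p(g)\,e^{J^2\|u\|^2/2}\qquad\text{whenever all }|a_s^\top u^i|\le2,
\end{equation}
and $p$ is holomorphic in this region.

Second, $(\log\sigma)''\ge-1/4$, so each term becomes log-convex when multiplied by $e^{J^2\|g\|^2/2}$. Sums of log-convex functions are log-convex. Thus
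\begin{equation}\label{eq:semi}
\log p(g)+J^2\|g\|^2/2\quad\text{is convex.}
\end{equation}

The tangent inequality for \eqref{eq:semi} reads $p(g+u)\ge p(g)\exp(u^\top\nabla\log p(g)-J^2\|u\|^2/2)$. Integrating over $g$ shows that each coordinate of $\nabla\log p$ is sub-Gaussian with variance proxy $J^2$. Its fourth moment is therefore at most $16J^4$, which proves the first claim.

For $q\ge1$, applying \eqref{eq:semi} at the points $g$, $g+u$ and $g+qu$ gives
\[
p(g+u)^q\,p(g)^{1-q}\le p(g+qu)\,e^{q^2J^2\|u\|^2/2}.
\]
Suppose $J^2\|u\|^2\le J^{-2}$. Integrating and using Markov's inequality with $q=J^2/2$, we get
\begin{equation}\label{eq:ratio}
\Pp_p\big(p(g+u)>e^{1/2}p(g)\big)\le e^{-J^2/8}.
\end{equation}

If $\|\zeta\|_\infty\le\rho$, then the real and imaginary parts $u$ of $\zeta\otimes a$ satisfy $J^2\|u\|^2\le J^{-2}$ and $|a_s^\top u^i|\le J^{-10}$. By \eqref{eq:imag}, and by \eqref{eq:semi} on the real cube $[-\rho,\rho]^j$,
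\[
|p(g+\zeta\otimes a)|\le e^{J^{-2}}\max_{\zeta'\in\{-\rho,\rho\}^j}p(g+\zeta'\otimes a).
\]
A union bound of \eqref{eq:ratio} over the corners finishes the proof, since $e^{1/2+J^{-2}}\le2$ and $2^Je^{-J^2/8}\le e^{-J}$.
\end{proof}

For $g\in\mathcal A_a$, put $F(\zeta)=p(g+\zeta\otimes a)/p(g)$. The Schwarz lemma, applied along complex lines through zero, gives
\begin{equation}\label{eq:schwarz}
|F(\zeta)-1|\le3\|\zeta\|_\infty/\rho\qquad\text{for }\|\zeta\|_\infty\le\rho .
\end{equation}

\paragraph{Step 3: derivatives change little over one step.} Define
\[
W(g)=\nabla_j\varphi(g)=\nabla_j\log p(g)+g^j-\vartheta,\qquad X_a(g)=a^\top W(g).
\]

\begin{lemma}\label{lem:slow}
For $\|a\|^2\le J^{-15}$ and every $e\in[-1,1]^j$,
\[
\big\|\one_{\mathcal A_a}\big(X_a(\cdot+e\otimes a)-X_a\big)\big\|_{L^2(p)}\le J^{-1}\|X_a\|_{L^2(p)}+3\cdot2^{-J}.
\]
\end{lemma}

\begin{proof}
Fix $g\in\mathcal A_a$ and let $h(s)=X_a(g+se\otimes a)$. Then $h(s)$ is an affine function of $s$ plus $(\partial_jF/F)(se)$. For complex $|s|\le\rho/6$, \eqref{eq:schwarz} gives $|F(se)|\ge1/2$, and Cauchy's estimate gives $|\partial_jF(se)|\le4/\rho$. The second part of $h$ is thus holomorphic and bounded by $1$ on this disc. Consequently, the Taylor polynomial $P$ of $h$ of degree $J$ is within $2^{-J}$ of $h$ on $[-L,L]$, where $L=\rho/12$.

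Write $\langle\cdot\rangle$ for the average over $[-L,L]$. Markov's polynomial inequality gives $\max|P'|\le(J^2/L)\max|P|$ on this interval. Expanding in Legendre polynomials gives $\max|P|\le(J+1)\langle P^2\rangle^{1/2}$. Hence $|P(1)-P(0)|\le24J^{-2}\langle P^2\rangle^{1/2}$, and so
\[
|h(1)-h(0)|\le24J^{-2}\langle h^2\rangle^{1/2}+3\cdot2^{-J}.
\]
By \eqref{eq:schwarz}, $p(g)\le2p(g+se\otimes a)$ for $s\in[-L,L]$. Translating $g$ for each $s$ gives
\[
\int_{\mathcal A_a}\langle h^2\rangle\,p(g)\,\mathrm dg\le2\|X_a\|^2_{L^2(p)}.
\]
The lemma follows because $24\sqrt2\,J^{-2}\le J^{-1}$.
\end{proof}

\paragraph{Step 4: the entropy lost in one round.}

\begin{lemma}\label{lem:prod}
Under \eqref{eq:design}, averaging over the next feature $a=a_{t+1}$ gives
\[
D_j(t)-\E_aD_j(t+1)\ \ge\ (1-8/J)\,\lambda\,\big(D_j(t)-D_{j-1}(t)\big)-CTe^{-J/4}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal B_a=\{g:|a^\top(g^i-\vartheta)|\le J^{-2}\text{ for all }i\le j\}$ and $\mathcal G_a=\mathcal A_a\cap\mathcal B_a$.

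\emph{A pointwise bound.} Fix $g\in\mathcal G_a$. Let $\Pi$ be the law of $j+1$ independent $\mathrm{Bernoulli}(\pi_1)$ bits. The argument of $\sigma$ in $k_1(g^i+y_ia)$ is within $2J^{-2}$ of $\vartheta^\top a$, and $\log\sigma$ is $1$-Lipschitz. Hence $R_g\ge e^{-2/J}\Pi$. Put $G(y)=\varphi(g+e(y)\otimes a)$. By \eqref{eq:schwarz},
\[
G(y)-\varphi(g)=\log F(e(y))+\sum_{i\le j}\Big(e_i(y)\,a^\top(g^i-\vartheta)+\tfrac12e_i(y)^2\|a\|^2\Big)\ge-2/J .
\]
For any probability distribution $R$,
\[
\Ent_R[e^G]=\min_{m\in\R}\ \E_R\int_m^G(x-m)e^x\,\mathrm dx .
\]
The inner integral is nonnegative, and the minimizer $m=\log\E_Re^G$ is at least $\min G$. Therefore
\[
\Ent_{R_g}[e^G]\ge e^{-2/J}\Ent_\Pi[e^G]\ge\tfrac12e^{-2/J}e^{\min G}\Var_\Pi(G)\ge\tfrac12e^{-4/J}f(g)\Var_\Pi(G).
\]
We keep only the variance due to the last bit, which enters only the last coordinate of $e(y)$:
\[
\Var_\Pi(G)\ge\pi_0\pi_1\big(\E_\Pi[G\mid y_j=1]-\E_\Pi[G\mid y_j=0]\big)^2=\sigma'(\vartheta^\top a)\,\bar X_a(g)^2 .
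\]
Here $\bar X_a(g)$ is the mean of $X_a(g+e(y)\otimes a)$ when $y_0,\dots,y_{j-1}$ are $\mathrm{Bernoulli}(\pi_1)$ and $y_j$ is uniform on $[0,1]$, all independent.

For functions of $(a,g)$, define $\|H\|_*^2=\E_a[\sigma'(\vartheta^\top a)\,\E_pH^2]$. The bounds above and \eqref{eq:drop} give
\begin{equation}\label{eq:lower}
D_j(t)-\E_aD_j(t+1)\ge\tfrac12(1-4/J)\,\|\one_{\mathcal G}\bar X\|_*^2 .
\end{equation}
By \eqref{eq:norm}, we also have $\|X\|_*^2\ge\lambda\E_p\|W\|^2$. The law of the shift in $\bar X_a$ does not depend on $g$, so Minkowski's inequality and Lemma \ref{lem:slow} yield
\begin{equation}\label{eq:err1}
\|\one_{\mathcal A}(\bar X-X)\|_*\le J^{-1}\|X\|_*+3\cdot2^{-J}.
\end{equation}

\emph{The complement of $\mathcal G_a$.} Initially $\int f^2\,\mathrm d\nu_j\le e^{J\mu^2}$, and this integral does not increase. By Cauchy--Schwarz, for each $i\le j$,
\[
\E_p\,e^{\|g^i-\vartheta\|^2/8}\le e^{J\mu^2/2}\,2^{d/4}\le e^{r^2/8-2J}.
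\]
Thus $\mathcal K=\{g:\max_i\|g^i-\vartheta\|\le r\}$ has probability at least $1-e^{-J}$, and $\E_p\|g^j-\vartheta\|^4\le Cr^4$. With Lemma \ref{lem:reg} and \eqref{eq:D0}, we obtain
\[
\E_p\|W\|^4\le CT^2,\qquad\|X\|_*^2\le CT .
\]
For $g\in\mathcal K$, Chebyshev's inequality and \eqref{eq:norm} give $\Pp_a(g\notin\mathcal B_a)\le CJ^5\lambda r^2\le CJ^{-6}$. The fourth-moment bound in \eqref{eq:norm} then gives
\[
\E_a\big[X_a(g)^2\one\{g\notin\mathcal B_a\}\big]\le CJ^{-3}\lambda\|W(g)\|^2\le J^{-2}\lambda\|W(g)\|^2 .
\]
For each $a$, the set $\mathcal A_a^c\cup\mathcal K^c$ has probability at most $2e^{-J}$. By Cauchy--Schwarz, it contributes at most $CTe^{-J/2}$ to $\E_pX_a^2$. Altogether,
\begin{equation}\label{eq:err2}
\|\one_{\mathcal G^c}X\|_*\le J^{-1}\|X\|_*+C\sqrt T\,e^{-J/4}.
\end{equation}

\emph{Conclusion.} By \eqref{eq:err1} and \eqref{eq:err2}, $\|\one_{\mathcal G}\bar X\|_*\ge(1-2/J)\|X\|_*-C\sqrt Te^{-J/4}$. Since $\|X\|_*^2\le CT$, this implies
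\[
\|\one_{\mathcal G}\bar X\|_*^2\ge(1-4/J)\,\lambda\,\E_p\|W\|^2-CTe^{-J/4}.
\]
By the chain rule, $D_j(t)-D_{j-1}(t)$ is the mean relative entropy, with respect to $\nu$, of copy $j$ given the earlier copies. The logarithm of this conditional density ratio has gradient $W$. The Gaussian log-Sobolev inequality \cite{gross} bounds relative entropy with respect to $\nu$ by half the mean square of that gradient. So $D_j(t)-D_{j-1}(t)\le\frac12\E_p\|W\|^2$. Substituting into \eqref{eq:lower} proves the lemma.
\end{proof}

\paragraph{Step 5: the recursion.} We have $\|\E\sum_{s\le T_1}a_sa_s^\top\|\le CT_1\lambda\le CJ$ and $\|a_s\|\le1$. By matrix Chernoff, \eqref{eq:design} fails with probability at most $d\,2^{-J^2}$. When it fails, the entropy still does not increase, and $\lambda(D_j(t)-D_{j-1}(t))\le1$ by \eqref{eq:D0}.

Let $\lambda'=(1-8/J)\lambda\in(0,1)$ and $\bar D_j(t)=\E D_j(t)$. Lemma \ref{lem:prod} gives
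\[
\bar D_j(t+1)\le(1-\lambda')\bar D_j(t)+\lambda'\bar D_{j-1}(t)+CTe^{-J/4},\qquad\bar D_0\equiv0 .
\]
Iterating and using \eqref{eq:D0},
\[
\bar D_J(T_1)\le T\cdot\Pp\big(\mathrm{Binomial}(T_1,\lambda')<J\big)+CT^2e^{-J/4}.
\]
The binomial mean is $(1+2\tau)(1-8/J)J\ge(1+\tau)J$. By Chernoff's bound, the probability is at most $e^{-\tau^2J/4}$. Hence $\bar D_J(T_1)\le CT^2e^{-\tau^2J/4}\le\varepsilon^2/2$.

By the inequalities of Pinsker and Jensen, the conditional law of the copies is within expected total variation $\varepsilon/2$ of $\nu_J$. Under $\nu_J$, their average in the original units is $\cN(\theta,S)$. Adding the probability $\varepsilon/2$ that the pilot fails proves \eqref{eq:tv}. Lemma \ref{lem:pilot} gives \eqref{eq:eff}. \qed

\subsection{Proof of Theorem \ref{thm:cover}}

By Theorem \ref{thm:main} and Lemma \ref{lem:pilot}, there is a coupling under which, outside an event of probability $2\varepsilon$, we have $\|S\|\le C/T$ and $\hat\theta=\theta+\xi$, where $\xi\mid S\sim\cN(0,S)$. It therefore suffices to treat this ideal estimator for a fixed such $S$.

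For a function $m(c,z)$ with $|m|\le1$, define
\[
F_m(\xi)=\E_{\cP}[\hat w\,m]=\E_{\cQ}\big[m\,e^{\xi^\top\psi-\psi^\top S\psi/2}\big].
\]
Then $\E F_m(\xi)=\E_{\cQ}m$ exactly. Assumption \ref{as:sg} gives $\E e^{v^\top\psi}\le4e^{\kappa^2\|v\|^2/4}$ for all $v$, under both $\cP$ and $\cQ$. By Cauchy--Schwarz, $\|\nabla F_m(\xi)\|\le Ce^{C\|\xi\|^2}$.

Pisier's inequality \cite{pisier} states that $\|F-\E F\|_{L^q}\le\frac\pi2\|\nabla F(\xi)^\top\xi'\|_{L^q}$, where $\xi'$ is an independent copy of the Gaussian vector $\xi$. For $q$ at most a small multiple of $T$, we have $\E e^{Cq\|\xi\|^2}\le e^{C'qd/T}\le e^{C'q}$. Consequently,
\begin{equation}\label{eq:mom}
\|F_m-\E_{\cQ}m\|_{L^q}\le C\sqrt{q/T}.
\end{equation}

(a) Since $\hat\cQ(E)=F_{\one_E}/F_1\le1$, we have $|\hat\cQ(E)-\cQ(E)|\le|F_{\one_E}-\cQ(E)|+|F_1-1|$. Apply Markov's inequality to \eqref{eq:mom} for these $|\mathcal E|+1$ functions, and take a union bound.

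(b) For a fixed $\eta$, let $m=\one\{s\le\eta\}-\alpha$ and $Z(\eta)=N^{-1}\sum_i\hat w(z_i)m(c_i,z_i)$. Its mean is $\cQ(s\le\eta)-\alpha$. We have $\E\,\E_{\cP}\hat w^2\le4\,\E e^{\kappa^2\|\theta+\xi\|^2}\le C$. Together with \eqref{eq:mom}, this gives
\[
\Var Z(\eta)\le V:=C(1/T+1/N).
\]
Let $\Gamma=\cQ(s\le\hat\eta)$ and $x>0$. If $\alpha+x<1$, choose $\eta_+$ with $\cQ(s\le\eta_+)=\alpha+x$. Then $\Gamma>\alpha+x$ implies $Z(\eta_+)<0$, while $\E Z(\eta_+)=x$. If $\alpha-x>0$, choose $\eta_-$ with $\cQ(s\le\eta_-)=\alpha-x$. Then $\Gamma<\alpha-x$ implies $Z(\eta_-)\ge0$, while $\E Z(\eta_-)=-x$. In the remaining cases the corresponding event is empty.

Chebyshev's inequality now gives $\Pp(|\Gamma-\alpha|>x)\le\min\{1,2V/x^2\}$. Integrating over $x$ yields $\E|\Gamma-\alpha|\le2\sqrt{2V}$. The exceptional event of the coupling adds at most $2\varepsilon$. \qed

\end{document}
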